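# A Request Is Easier Than a Cycle: Tight Approximation Thresholds for Draft Selection in Offloaded MoE Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

When the experts of a mixture-of-experts (MoE) model are offloaded, verifying a draft tree costs time for each distinct expert it activates. SpecFit therefore verifies the subtree with the best ratio of expected tokens to cycle time, and shows that finding this subtree under a node budget is NP-hard. The ratio, however, is only a surrogate for the time taken by a whole request. We ask how much of the hardness belongs to the surrogate and how much to decoding itself, and we answer exactly for every fixed draft depth $D$. The polynomial-time approximation threshold of the per-cycle ratio is $(1+\sqrt{D+1})/2$. The threshold of expected request time is $(1+\sqrt2)/2\approx1.207$, whatever the value of $D$. The lower bounds hold under the Small Set Expansion Hypothesis for explicit routes, and unconditionally for black-box submodular costs. When the depth is part of the input, the ratio has no constant-factor approximation in either setting, while request time has a $(4/3+\varepsilon)$-approximation. Depth drops out because a branch omitted from one cycle can still be verified in the next.

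## 1 Introduction

Mixture-of-experts layers send each token to a small set of experts (Shazeer et al., 2017). If the experts are kept in host memory, a forward pass pays for all those its tokens need. Speculative decoding shares one pass among several drafted tokens (Leviathan et al., 2023), so the choice of tokens determines both the progress and the cost of the pass.

Earlier work treats this choice in two ways. Per-cycle methods maximize expected tokens divided by cycle time (Pan et al., 2026; Han et al., 2026). Among them, SpecFit (Cao et al., 2026) charges a subtree for the union of its experts. It proves the resulting problem NP-hard and solves small instances by enumeration. Planning methods minimize the time of the whole request, but their efficient solutions need a simple action space, such as the length of one draft chain (Amankulov and Mamatin, 2026).

Planning with trees looks harder than either problem, since every step of the plan requires an intractable selection. Yet a user cares about the request, and nothing obliges a selector to optimize the per-cycle ratio. Is decoding itself as hard as the objective that stands in for it?

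We show that it is strictly easier to approximate at every depth above one. Write

$$\alpha_D=\frac{1+\sqrt{D+1}}2,\qquad \alpha_1\approx1.207,\quad\alpha_2\approx1.366,\quad\alpha_5\approx1.725 .$$

**Table 1: Polynomial-time approximation factors.** The lower bounds hold in the two senses of Proposition 3.

| Objective | Depth | Achievable | Not achievable |
|---|---|---|---|
| Per-cycle ratio | fixed $D$ | $\alpha_D$ | $\alpha_D-\varepsilon$ |
| Request time | fixed $D$ | $\alpha_1+\varepsilon$ | $\alpha_1-\varepsilon$ |
| Per-cycle ratio | part of the input | $\alpha_D$ | any constant |
| Request time | part of the input | $4/3+\varepsilon$ | $\alpha_1-\varepsilon$ |

The difference comes from the value of an unlikely branch. The ratio credits a long branch with every token on it. Over a request, omitting that branch costs at most one further cycle, and only if the text enters it. Our algorithm prices tokens accordingly, which replaces $D$ by $1$ in the threshold.

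Our contributions are as follows:

- We determine the approximability of SpecFit's selection problem at every depth. To our knowledge, only NP-hardness and the trivial factor $D+1$ were known.
- We compute a policy within $\alpha_1+\varepsilon$ of the optimal request time at every fixed depth, without assuming independent cycles. A second algorithm achieves $4/3+\varepsilon$ at arbitrary depth.
- We prove matching lower bounds for both objectives at every fixed depth.

## 2 Background

This section fixes the cost model, defines the two objectives, and shows that they can disagree.

**Expert-union cost.** Text prefixes form a finite rooted tree $\Gamma$. Node $v$ activates a set $E(v)$ of layer–expert pairs, and all these sets have the same size. A *block* $S$ is a nonempty connected set of nodes. Its top node $r(S)$ is its root, and $S_u$ consists of $u\in S$ and its descendants in $S$. As in SpecFit, verifying $S$ takes time

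$$T(S)=b_{|S|}+\beta F(S),\qquad F(S)=\Bigl|\bigcup_{v\in S}E(v)\Bigr| .$$

Here $|S|$ counts the root, $\beta\ge0$, and $0\le b_1\le\dots\le b_B$, where $B$ is the node budget. We choose units so that a single node takes time $1$.

The intercepts fitted by Cao et al. are not all monotone. Replacing them by their running maxima changes any cycle time by less than 8%.

We also consider *black-box costs*. There $F$ is any monotone submodular function with $F(\emptyset)=0$, equal singleton values, and polynomially bounded integer values, accessed through value queries. All our algorithms work in both settings. The input length is $n$, and $w(S)$ means $\sum_{v\in S}w_v$.

**Pools and legal blocks.** Each prefix $s$ has a *pool* $V_s$, a block rooted at $s$ that extends at most $D$ levels below $s$. A block $S$ is *legal* if $|S|\le B$ and $S\subseteq V_{r(S)}$. We assume that drafts can be kept: $(V_s)_u\subseteq V_u$ for every $u\in V_s$. A block inside a legal block is then legal and takes no longer to verify.

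**One cycle.** Give the nodes of a pool $V_s$ path probabilities $p_v$. Thus $p_s=1$, and the probabilities of a node's children sum to at most its own. Every antichain, and so every level, has total probability at most $1$.

The problem **Cycle** asks for a legal block rooted at $s$ that maximizes $p(S)/T(S)$. This is SpecFit's objective.

**A whole request.** Generation follows a finite Markov chain $X_0,X_1,\dots$ from a given initial state. A state $\sigma$ holds a prefix $s(\sigma)$ and any side information available there, so the drafter may revise its probabilities as it learns more. Each step either ends the request or moves to a state whose prefix is a child of the current one. Selection does not alter the chain. The path probability $p^\sigma_v$ is the chance of reaching prefix $v$ from $\sigma$.

A cycle that starts in $\sigma$ verifies a legal block $S$ rooted at $s(\sigma)$. The next cycle starts in the first later state whose prefix lies outside $S$, unless the request ends before then.

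The problem **Request** takes the chain, pools and costs as input and asks for a policy of minimum expected total time. Policies may use randomness and all past states. The number of tokens does not depend on the policy, so this also maximizes throughput.

**Why the objective matters.** Attach $D-1$ paths of $D$ nodes to a root, each entered with probability $1/(D-1)$, where $D\ge3$. Let the root and the paths use disjoint expert sets, with one set per path. Take zero intercepts and a budget that fits the whole tree.

The best block meeting $i$ paths has ratio $(1+iD/(D-1))/(1+i)$, which increases with $i$. The ratio rule therefore verifies everything and spends time $D$. Verifying the root and then the path actually entered takes time $2$. So even an exact solver for Cycle can be a factor $D/2$ from optimal for Request.

## 3 Method

Our algorithms solve a convex relaxation and round its level sets. Section 3.1 applies this to one cycle. Section 3.2 replaces path probabilities by prices that reflect the rest of the request. Section 3.3 gives the resulting guarantee and describes the information it needs. Appendix A contains the proofs.

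### 3.1 Selecting for One Cycle

Let $T_j(S)=b_j+\beta F(S)$, so that $T(S)\le T_j(S)$ whenever $|S|\le j$. For a block $W$ with root $s$, let $\mathcal P(W,j,t)$ be the set of $x\in[0,1]^W$ satisfying

$$x_s=1,\qquad x_v\le x_{\mathrm{pa}(v)}\ \ (v\ne s),\qquad \sum_vx_v\le j,\qquad \int_0^1T_j(L_\theta)\,d\theta\le t, \tag{1}$$

where $\mathrm{pa}(v)$ is the parent of $v$ and $L_\theta=\{v:x_v\ge\theta\}$. Each $L_\theta$ with $\theta\in(0,1]$ is a block rooted at $s$. The indicator of a block $O\subseteq W$ rooted at $s$ is feasible if $|O|\le j$ and $T_j(O)\le t$.

For explicit routes, the integral equals $b_j+\beta\sum_e\max\{x_v:e\in E(v)\}$, so (1) is a linear program. For black-box costs it is the convex extension of Lovász (1983), and the ellipsoid method optimizes over (1) in polynomial time (Grötschel et al., 1988).

For Cycle, we try all of the polynomially many possible pairs $(j,t)=(|O|,T(O))$ and maximize $p\cdot x$. We keep the $j$ most probable nodes of each level set and return the best block found.

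**Proposition 1.** *Cycle has an $\alpha_D$-approximation whose running time is a polynomial in $n$ that does not depend on $D$.*

### 3.2 Pricing Tokens over a Request

Suppose that only a family $\mathcal C$ of blocks may be used. Let $J(\sigma)$ be the least expected remaining time from $\sigma$, with $J=0$ after the request ends. Define

$$z(\sigma)=J(\sigma)-\mathbb E_\sigma J(X_1),\qquad y^\sigma_v=\mathbb E_\sigma\sum_{i\ge0}z(X_i)\,\mathbf 1[s(X_i)=v]. \tag{2}$$

The *price* $y^\sigma_v$ is the expected time saved by getting past node $v$. A block is worth adding to $\mathcal C$ when its price exceeds its cost. This leads to a third problem.

**Dense Block.** Given a pool $V$, probabilities $p_v>0$ and weights $y_v\ge0$, find a block $S\subseteq V$ with $|S|\le B$ that maximizes the *density*

$$\frac{y(S)}{p_{r(S)}\,T(S)} .$$

Unlike in Cycle, the root of $S$ is free. A useful block rooted lower in the pool improves a later cycle, which is just as much progress for the plan. An approximation for Dense Block gives essentially the same factor for Request (Lemma 1).

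### 3.3 Selection, Lookahead, and Available Information

**Proposition 2.** *For every $\varepsilon\in(0,1)$, Request has*

1. *an $(\alpha_1+\varepsilon)$-approximation running in time $n^{O(D^2/\varepsilon^3)}$, and*
2. *a $(4/3+\varepsilon)$-approximation running in time $n^{O(1/\varepsilon^5)}$, at any depth.*

For part 1, very likely nodes are too few to strain the budget, and very unlikely nodes have negligible price. The remaining nodes form small branches. Either one of these branches is already dense, or all of them together are worth at most about one cycle. In the second case they behave like a pool of depth one.

**Bounded lookahead.** The chain of a full request can be very large, but the shifting technique of Baker (1994) lets us plan on short windows. Cut $\Gamma$ every $w\ge D$ levels at a uniformly random offset. A legal block is cut at most once, with probability at most $D/w$.

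To imitate an optimal policy within the windows, verify the top piece of each cut block and then the one lower piece, if any, that the text enters. Each piece costs at most as much as the block. The optimum therefore rises by a factor of at most $1+D/w$ in expectation.

We may thus apply Proposition 2 to each window on entering it, with $w=\lceil D/\varepsilon\rceil$. For fixed $D$ and $\varepsilon$, a window has polynomial size whenever each state has polynomially many successors.

**Available information.** We assume correct probabilities and known routes within the window. SpecFit likewise supplies routes to its selector in advance, although only for the current pool.

## 4 Lower Bounds

The Small Set Expansion Hypothesis (SSEH; Raghavendra and Steurer, 2010) is an unproved conjecture. It asserts that it is NP-hard to tell whether a graph has a small set with edge expansion near zero, or all sets of that size have expansion near one. We use it only through the following consequence.

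**Biclique gap** (Manurangsi, 2017, Lemma 9). *Under SSEH, for every $\gamma>0$ it is NP-hard to distinguish bipartite graphs with $q$ vertices per side that contain $K_{(1/2-\gamma)q,\,(1/2-\gamma)q}$ from those that contain no $K_{\gamma q,\,\gamma q}$.*

**Proposition 3.** *Fix $D\ge1$ and $\varepsilon>0$. Consider approximating the optimum of Cycle within $\alpha_D-\varepsilon$, or that of Request within $\alpha_1-\varepsilon$.*

1. *Under SSEH, both tasks are NP-hard, even with one MoE layer and equal intercepts.*
2. *For black-box costs, both tasks need $2^{n^{\Omega(1)}}$ queries, even for randomized algorithms that succeed with probability $2/3$.*

The construction hides a $\delta$ fraction of the branches that together use only a $\delta$ fraction of the experts. An efficient algorithm cannot tell this from the case where any sizable collection of branches uses almost all experts. With paths of length $D$, the hidden set improves the ratio by

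$$\frac{1+\delta D}{1+\delta^2D},$$

which equals $\alpha_D$ at $\delta=1/(2\alpha_D)$. Repeating the depth-one instance at every prefix gives the bound for Request. Appendix B contains the proof.

Since $\alpha_D$ is unbounded, the same results rule out any constant factor for Cycle when $D$ is part of the input.

## 5 Related Work

**Draft-tree selection.** EVICT maximizes a per-cycle utility over prefixes of a probability ranking, using a cost profiled by size (Pan et al., 2026). Han et al. (2026) solve a statewise throughput objective by integer programming. SpecFit supplies our cost model, the problem Cycle and its NP-hardness (Cao et al., 2026). It also solves the budget-free case with affine nondecreasing intercepts by minimum cuts, and compares the ratio with long-run throughput for independent cycles. When that model repeats a single pool, its throughput problem is Cycle. The smaller threshold for Request comes from the availability of omitted branches in later cycles.

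**Planning over cycles.** Amankulov and Mamatin (2026) formulate MoE draft-length selection as a stochastic shortest path problem and solve it by enumerating lengths. With constant block cost and no side information, Request is essentially the tree layout problem, which Gil and Itai (1999) solve exactly. Alstrup et al. (2002) give faster approximations and show that greedy layouts can lose a nearly logarithmic factor. Those dynamic programs track block size and do not handle experts shared between branches.

**Submodular optimization.** Size-constrained submodular problems generally have polynomial lower bounds on their approximation factors (Svitkina and Fleischer, 2011; Iyer and Bilmes, 2013). Our black-box instance uses the hidden-set technique of Svitkina and Fleischer. The outer loop of our algorithm is policy improvement combined with approximate separation, in the spirit of Carr and Vempala (2002). Level-set rounding and the knapsack argument in Lemma 2 are also standard. The new steps are the use of a free root to bound the price of unlikely branches, and the rounding analyses and reductions that give the exact constants.

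## 6 Conclusion

Under an expert-union cost, the per-cycle ratio has approximation threshold $(1+\sqrt{D+1})/2$. Request time has threshold $(1+\sqrt2)/2$ at every fixed depth. A constant amount of hardness thus belongs to decoding, and all of its growth with depth belongs to the surrogate.

When $D$ is part of the input, we have only placed the threshold for Request between $(1+\sqrt2)/2$ and $4/3$. Our results also concern growing node budgets. At SpecFit's budget of seven draft nodes, enumeration is preferable, and the exponents in Proposition 2 are too large for direct use.

## AI use statement

An AI system developed the results and wrote this paper. The proofs have not been checked by a human referee or a proof assistant.

## Reproducibility statement

No experiments are reported. Section 2 states the assumptions, and the appendices prove all three propositions.

## A Selection Algorithms and Proofs

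To *guess* a quantity means to try all its possible values. Every candidate we form has at most $B$ nodes and lies in the pool, so wrong guesses do no harm.

### A.1 Rounding One Cycle

**Proof of Proposition 1.** Let $O$ be optimal, and guess $j=|O|$ and $t=T(O)$. Let $x$ maximize $p\cdot x$ over $\mathcal P(V_s,j,t)$, so that $p\cdot x\ge p(O)$.

Let $S_\theta$ consist of the $j$ most probable nodes of $L_\theta$, or all of $L_\theta$ if it has fewer. Breaking ties toward ancestors makes $S_\theta$ a legal block rooted at $s$. The entries of $x$ lie in $[0,1]$ and sum to at most $j$, so

$$p(S_\theta)\ge\sum_{v\in L_\theta}p_vx_v .$$

Put $A=\sum_{v\ne s}p_vx_v$. Since $\sum_{v\ne s}p_v\le D$, integration and Cauchy–Schwarz give

$$\int_0^1p(S_\theta)\,d\theta\ge\sum_vp_vx_v^2\ge1+\frac{A^2}D .$$

The identity $4\alpha_D(\alpha_D-1)=D$ implies

$$\alpha_D\Bigl(1+\frac{A^2}D\Bigr)-(1+A)=\frac{\alpha_D}D\Bigl(A-\frac D{2\alpha_D}\Bigr)^2\ge0. \tag{3}$$

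Hence $\int_0^1p(S_\theta)\,d\theta\ge p(O)/\alpha_D$, while $\int_0^1T(S_\theta)\,d\theta\le t$. One of the at most $n$ distinct blocks $S_\theta$ therefore has ratio at least $p(O)/(\alpha_Dt)$. ∎

### A.2 From Dense Blocks to Policies

**Algorithm 1: Policy improvement.**

1. Let $\mathcal C$ contain all single nodes.
2. Compute $J$ by backward induction, and compute the prices (2).
3. For every state $\sigma$, approximate Dense Block on $(V_{s(\sigma)},p^\sigma,y^\sigma)$, after deleting nodes of probability zero.
4. If a returned block $S$ has density above $1+\varepsilon$, add $S_u$ to $\mathcal C$ for every $u\in S$ and go to step 2.
5. Otherwise return the policy that attains $J$.

**Lemma 1.** *If step 3 uses an $\alpha$-approximation, Algorithm 1 stops after $O(n^2/\varepsilon)$ rounds and returns a $(1+\varepsilon)\alpha$-approximation for Request.*

**Proof.** For a block $S$ rooted at $s(\sigma)$, let $\tau$ be the first step at which the chain leaves $S$ or ends. Then

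$$J(\sigma)=\min_{S\in\mathcal C,\ r(S)=s(\sigma)}\bigl\{T(S)+\mathbb E_\sigma J(X_\tau)\bigr\}.$$

The chain never returns to $S$ after leaving it. Telescoping (2) therefore gives, for every block $S$ rooted at $s(\sigma)$,

$$y^\sigma(S)=\mathbb E_\sigma\sum_{i<\tau}z(X_i)=J(\sigma)-\mathbb E_\sigma J(X_\tau). \tag{4}$$

*Prices are nonnegative.* Let $S$ attain the minimum at $\sigma$. If $\tau>1$, the prefix $u$ of $X_1$ lies in $S$. The family $\mathcal C$ contains $S_u$, and $T(S_u)\le T(S)$. Thus

$$J(X_1)\le T(S)+\mathbb E[J(X_\tau)\mid X_1].$$

This also holds when $\tau=1$. Averaging gives $\mathbb E_\sigma J(X_1)\le J(\sigma)$, so $z\ge0$.

*Each round makes progress.* Suppose the call at $\sigma$ returns a block $S$ with root $u$ and density above $1+\varepsilon$. By the Markov property, $y^\sigma(S)/p^\sigma_u$ is an average of $y^{\sigma'}(S)$ over states $\sigma'$ with prefix $u$. Some such state has $y^{\sigma'}(S)>(1+\varepsilon)T(S)$.

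By (4), adding $S$ lowers $J(\sigma')$ by more than $\varepsilon T(S)\ge\varepsilon$. No value of $J$ rises. There are at most $n$ states, each with $0\le J\le n$, which bounds the number of rounds.

*The final policy is near-optimal.* At termination, every legal block $O$ rooted at $s(\sigma)$ satisfies $y^\sigma(O)\le(1+\varepsilon)\alpha\,T(O)$. Take any policy, and let its cycles start in states $\sigma_i$ and verify blocks $O_i$. Summing (4) over its cycles gives

$$J(X_0)=\mathbb E\sum_iy^{\sigma_i}(O_i)\le(1+\varepsilon)\alpha\;\mathbb E\sum_iT(O_i).\qquad∎$$

### A.3 Trimming a Level Set

Let $\mathrm{trim}_j(L)$ be a block of maximum $y$-weight among those in $L$ that have root $r(L)$ and at most $j$ nodes. The tree knapsack dynamic program finds it in polynomial time (Johnson and Niemi, 1983).

**Lemma 2.** *Let $U\subseteq L$ be blocks with the same root. Let $x\in[0,1]^L$ equal $1$ on $U$, be nonincreasing from parent to child, and have sum at most $j$. If every component of $L\setminus U$ has weight at most $\kappa\ge0$, then*

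$$y(\mathrm{trim}_j(L))\ge y\cdot x-\kappa .$$

**Proof.** On a component $Z$, each level set of $x$ is empty or a block rooted at $r(Z)$. The restriction of $x$ to $Z$ is a convex combination of the indicators of these sets.

Consider the linear program that chooses a distribution over these sets for each component. It maximizes total expected weight subject to total expected size at most $j-|U|$. Its value is at least $y\cdot x-y(U)$.

Besides nonnegativity, this program has one equation per component and one inequality. At an optimal vertex, at most one component therefore uses more than one set. Drop that component and join the other chosen sets to $U$. The result is a block with at most $j$ nodes, and at most $\kappa$ of the weight is lost. ∎

In the next two lemmas, the algorithm builds a list of blocks and returns the densest one, whose density we call $\lambda$. Every listed block $S$ thus satisfies

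$$y(S)\le\lambda\,p_{r(S)}T(S). \tag{5}$$

We fix a densest block $O$ and guess $s=r(O)$, $j=|O|$ and $t=T(O)\ge1$. We keep only $s$ and its descendants, and divide $p$ and $y$ by $p_s$. Densities are unchanged, now $p_s=1$, and the optimum is $y(O)/t$.

### A.4 Fixed Depth

**Lemma 3.** *For $0<\varepsilon\le1/10$, Dense Block has an $(\alpha_1+4\varepsilon)$-approximation running in time $n^{O(D^2/\varepsilon^3)}$.*

**Proof.** Put $d=D+1$ and $c=d^2/\varepsilon^2$. List all blocks with at most $\min(c,B)$ nodes. We may assume $j>c$, since otherwise $O$ is listed.

*Three classes of nodes.* Call $v$

- *upper* if $p_v\ge d/(\varepsilon j)$,
- *middle* if $\varepsilon/j\le p_v<d/(\varepsilon j)$, and
- *lower* if $p_v<\varepsilon/j$.

Since $d/(\varepsilon j)<\varepsilon/2$, the root is upper and every middle node has probability below $\varepsilon/2$. The total probability of all nodes is at most $d$, so there are at most $\varepsilon j$ upper nodes. A middle node $u$ and its descendants have total probability at most $dp_u<d^2/(\varepsilon j)$. Every block of middle nodes therefore has at most $c$ nodes and is listed.

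Let $O'$ be $O$ without its lower nodes. It is a block. Applying (5) to single nodes gives $y_v\le\lambda p_v$, so

$$y(O)\le y(O')+\varepsilon\lambda t. \tag{6}$$

*A seed that makes middle branches cheap.* Start with $G=\{s\}$. While some $v\in O'$ has

$$T_j(G\cup\{v\})-T_j(G)>\varepsilon t/c,$$

add $v$ to $G$. Since $T_j(G)\le t$, at most $c/\varepsilon$ nodes are added. Guess the final $G$; this accounts for the running time.

Let $W$ contain each upper or middle node whose path from $s$ consists entirely of nodes with marginal cost at most $\varepsilon t/c$ over $G$. Then $W$ is a block and $G\subseteq O'\subseteq W$. Write $U$ and $M$ for its upper and middle nodes.

For a component $Z$ of $M$, submodularity and $|Z|\le c<j$ give

$$T(Z)\le T_j(G\cup Z)\le T_j(G)+\varepsilon t .$$

Apply (5) to each component. Their roots form an antichain, and each root has probability below $\varepsilon/2$. Hence

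$$y(M)\le\lambda\bigl(T_j(G)+\varepsilon t\bigr),\qquad y(Z)\le\varepsilon\lambda t\ \text{ for every }Z. \tag{7}$$

*Two bounds on each level set.* Maximize $y\cdot x$ over $\mathcal P(W,j,t)$ subject to $x=1$ on $G$. The indicator of $O'$ is feasible, so $y\cdot x\ge y(O')$. List $\mathrm{trim}_j(L_\theta)$ for every $\theta\in(0,1]$.

Since $G\subseteq L_\theta$, (7) gives

$$y(M)\le\lambda\bigl(T_j(L_\theta)+\varepsilon t\bigr). \tag{8}$$

Next take the vector equal to $1$ on $L_\theta\cap U$ and to $(1-\varepsilon)x$ on $L_\theta\cap M$. Its sum is at most $\varepsilon j+(1-\varepsilon)j=j$. Apply Lemma 2 with $\kappa=\varepsilon\lambda t$, and then apply (5) to the trimmed block. This gives

$$(1-\varepsilon)\Bigl[y(L_\theta\cap U)+\sum_{v\in L_\theta\cap M}x_vy_v\Bigr]\le\lambda\bigl(T_j(L_\theta)+\varepsilon t\bigr). \tag{9}$$

*Combining the bounds.* Put $a=1/\alpha_1=2\sqrt2-2$, so that $1-a=a^2/4$. Integrate (9) over $(0,a]$ and (8) over $(a,1]$. By (1),

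$$(1-\varepsilon)\Bigl[\sum_{v\in U}\min(x_v,a)\,y_v+\sum_{v\in M}\bigl(x_v\min(x_v,a)+1-a\bigr)y_v\Bigr]\le(1+\varepsilon)\lambda t .$$

The coefficient of each $y_v$ inside the brackets is at least $ax_v$. This is immediate for $v\in U$, and for $v\in M$ with $x_v\ge a$. In the remaining case it is the inequality $(x_v-a/2)^2\ge0$.

Thus $(1-\varepsilon)\,a\,y(O')\le(1+\varepsilon)\lambda t$. Together with (6), this gives

$$\frac{y(O)}t\le\Bigl(\alpha_1\frac{1+\varepsilon}{1-\varepsilon}+\varepsilon\Bigr)\lambda\le(\alpha_1+4\varepsilon)\lambda.\qquad∎$$

### A.5 Arbitrary Depth

**Lemma 4.** *For $0<\varepsilon\le1/10$, Dense Block has a $(3/4-6\varepsilon)^{-1}$-approximation running in time $n^{O(1/\varepsilon^5)}$.*

**Proof.** Assume $y(O)>0$, as otherwise every block is optimal. Guess a number $Y$ with $y(O)\le Y\le2y(O)$. It suffices to try the values $2^iy_v$ for all nodes $v$ and $0\le i\le\lceil\log_2n\rceil$.

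Call $v$ *heavy* if $p_v\ge\varepsilon^5$. The heavy nodes of $O$ form a block $G$ with at most $\varepsilon^{-5}$ leaves. Guess $G$ by guessing its leaves.

*A stronger relaxation.* Let $W$ consist of $s$ and all its descendants in the pool. Maximize $y\cdot x$ over $\mathcal P(W,j,t)$ subject to $x=1$ on $G$, $x=0$ on all other heavy nodes, and

$$\sum_{v\in W_u}x_vy_v\le Yp_ux_u\qquad\text{for all }u\in W. \tag{10}$$

The indicator of $O$ satisfies (10). For $u\notin O$ both sides vanish. For $u\in O$, the block $O_u$ is no denser than $O$, so

$$y(O_u)\le p_uT(O_u)\,\frac{y(O)}t\le p_uY .$$

Hence $y(O)\le y\cdot x\le Y$, where the second inequality is (10) at $u=s$.

For every $\theta\in[\varepsilon^2,1]$, list $\mathrm{trim}_j(L_\theta)$ and all components of $L_\theta\setminus G$ with at most $j$ nodes.

*Two bounds on each level set.* Fix $\theta\ge\varepsilon^2$. A component $Z$ of $L_\theta\setminus G$ has a root that is not heavy, so (10) gives $y(Z)\le\varepsilon^5Y/\theta\le\varepsilon^3Y$.

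Since $|L_\theta|\le j/\varepsilon^2$, at most $\varepsilon^{-2}$ components have more than $j$ nodes. Their total weight is at most $\varepsilon Y$. The other components are listed, and their roots form an antichain. By (5),

$$y(L_\theta\setminus G)\le\lambda T_j(L_\theta)+\varepsilon Y. \tag{11}$$

Lemma 2 with $U=G$, followed by (5), gives

$$\sum_{v\in L_\theta}x_vy_v\le\lambda T_j(L_\theta)+\varepsilon Y. \tag{12}$$

*Small thresholds.* Sum (10) over the topmost nodes with $x_u<\varepsilon$. They form an antichain, so $\sum_{v:\,x_v<\varepsilon}x_vy_v\le\varepsilon Y$. For all other nodes, $\varepsilon^2\le\varepsilon x_v$. Therefore

$$\int_0^{\varepsilon^2}y(L_\theta\setminus G)\,d\theta\le\sum_v\min(x_v,\varepsilon^2)\,y_v\le2\varepsilon Y. \tag{13}$$

*Combining the bounds.* Integrate (11) over $[\varepsilon^2,1/4]$ and (12) over $(1/4,1]$, and add (13). We obtain

$$\tfrac34\,y(G)+\sum_{v\notin G}\Bigl(\min(x_v,\tfrac14)+x_v\max(x_v-\tfrac14,0)\Bigr)y_v\le\lambda t+3\varepsilon Y .$$

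Each coefficient in the sum is at least $\frac34x_v$. This is clear for $x_v\le1/4$, and otherwise it is $(x_v-1/2)^2\ge0$. So $\frac34y(O)\le\lambda t+6\varepsilon\,y(O)$. ∎

**Proof of Proposition 2.** Apply Lemma 1 with Lemma 3 for part 1 and with Lemma 4 for part 2. In each case, first divide $\varepsilon$ by a sufficiently large absolute constant. ∎

## B Hardness Proofs

### B.1 Hiding a Cheap Set of Branches

Fix rational $\delta,\eta>0$ with $\delta+2\eta<1$. A *label cost* is a monotone submodular function $g$ on subsets of $[m]$, with $g(\emptyset)=0$ and all singleton values equal and at most $\eta$. Call it

- *planted* if some set $A$ of $\lceil\delta m\rceil$ labels has $g(A)\le\delta+2\eta$;
- *spread* if $g(A)\ge1-\eta$ whenever $|A|\ge\eta m$.

We may take $m$ as large as needed, and in particular $m\ge1/\eta$.

**Lemma 5.** *Under SSEH, it is NP-hard to distinguish planted from spread label costs, even when $g(A)$ is proportional to the size of a union of explicitly given sets of equal size.*

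**Proof.** Choose $\ell$ with $(2/3)^\ell\le\eta$ and $2^{-\ell}\le\eta/4$. Take an instance of the biclique gap with $\gamma=\eta^2/(4\ell)$. Let $Q$ be its right side, and let $E_i\subseteq Q$ be the non-neighbors of the left vertex $i$.

Let $I$ be the set of left vertices with $|E_i|\le2q/3$. In the yes case, $I$ contains the left side of the biclique, so we may answer no if $|I|<q/3$. Write $\mu$ and $\nu$ for the uniform measures on $I$ and $Q$ and on their powers.

In the yes case, there are $A_0\subseteq I$ and $Q_0\subseteq Q$ with $\mu(A_0)\ge\frac12-\gamma$, $\nu(Q_0)\le\frac12+\gamma$, and $E_i\subseteq Q_0$ for all $i\in A_0$.

In the no case, every $A\subseteq I$ satisfies

$$\mu(A)\Bigl(1-\nu\bigl(\textstyle\bigcup_{i\in A}E_i\bigr)\Bigr)\le3\gamma. \tag{14}$$

Indeed, either $\mu(A)<3\gamma$, or $A$ has at least $\gamma q$ members and hence fewer than $\gamma q$ common neighbors.

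*Construction.* The labels are the tuples $\mathbf i\in I^\ell$. Label $\mathbf i$ receives the experts $E_{i_1}\times\dots\times E_{i_\ell}\subseteq Q^\ell$, of which there are at most $k=\lfloor\eta q^\ell\rfloor$. Pad each label to exactly $k$ experts from one common set of $k$ extra experts. Let $g(A)$ be the number of experts used by $A$, divided by $q^\ell$. The padding adds at most $\eta$ to $g$.

*Yes case.* Upward-closed subsets of $\{0,1\}^\ell$ exist in every cardinality. Choose one, $\mathcal U$, whose uniform measure lies in $[\delta+\eta/4,\ \delta+\eta/2]$. Its measure under independent biased bits is nondecreasing and $\ell$-Lipschitz in the bias.

Take the labels whose pattern $(\mathbf 1[i_h\in A_0])_{h\le\ell}$ lies in $\mathcal U$. Since $\ell\gamma\le\eta/4$, they form at least a $\delta$ fraction of all labels. Every expert $\mathbf e\in Q^\ell$ they use has its pattern $(\mathbf 1[e_h\in Q_0])_{h\le\ell}$ in $\mathcal U$. Such experts form at most a $\delta+\eta$ fraction of $Q^\ell$. Thus $g$ is planted.

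*No case.* Let $N_0\subseteq I^\ell$ have measure at least $\eta$. Obtain $N_h\subseteq Q^h\times I^{\ell-h}$ from $N_{h-1}$ by replacing the coordinate $i_h$ of each member with every element of $E_{i_h}$. Then $N_\ell$ is the set of experts in $Q^\ell$ used by $N_0$.

Draw $\mathbf i\in I^\ell$ and $\mathbf e\in Q^\ell$ uniformly and independently, and put $\mathbf w_h=(e_1,\dots,e_h,i_{h+1},\dots,i_\ell)$. Conditioning on everything except $i_h$ and $e_h$, (14) gives

$$\Pr[\mathbf w_{h-1}\in N_{h-1},\ \mathbf w_h\notin N_h]\le3\gamma .$$

The endpoints $\mathbf w_0=\mathbf i$ and $\mathbf w_\ell=\mathbf e$ are independent, so a union bound gives

$$\mu(N_0)\bigl(1-\nu(N_\ell)\bigr)\le3\ell\gamma\le\eta^2 .$$

Hence $\nu(N_\ell)\ge1-\eta$, and $g$ is spread. ∎

**Lemma 6.** *Distinguishing planted from spread label costs with probability $2/3$ needs $2^{\Omega(m)}$ value queries.*

**Proof.** Put $h=\lfloor\eta m\rfloor$ and $h'=\lfloor(\delta+2\eta)h\rfloor$. For a uniformly random set $A$ of $\lceil\delta m\rceil$ labels, define

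$$g_0(S)=\frac{\min(|S|,h)}h,\qquad g_A(S)=\frac{\min(|S|,\ h,\ |S\setminus A|+h')}h .$$

Both are scaled matroid rank functions, and for large $m$ both are label costs. The first is spread and the second is planted.

For a query $S$, fix $S'\subseteq S$ of size $\min(|S|,h)$. If $g_A(S)\ne g_0(S)$, then $|S\setminus A|+h'<|S'|$. This forces $|S'\cap A|>(\delta+2\eta)h$. The mean of $|S'\cap A|$ is at most $(\delta+\eta)h$. By Hoeffding's inequality for sampling without replacement, the event has probability at most $e^{-2\eta^2h}$.

Take a union bound over the queries that an algorithm makes on $g_0$. To distinguish the two functions, it needs at least $e^{2\eta^2h}/3$ queries. ∎

### B.2 The Two Reductions

**Proof of Proposition 3.** We label each node, and write $g(S)$ for the label cost of the set of labels in $S$. This is a monotone submodular function of $S$. For Lemma 5, a node activates the experts of its label in a single MoE layer. We do not normalize the time of a single node, since scaling does not affect approximation factors.

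*Cycle.* Give the root an arbitrary label and attach $m$ paths of $D$ nodes. Every node on path $i$ has label $i$ and probability $1/m$. Set

$$B=1+D\lceil\delta m\rceil,\qquad T(S)=1+\delta D\,g(S).$$

If $g$ is planted, the root and the planted paths form a legal block with ratio at least

$$\frac{1+\delta D}{1+\delta D(\delta+3\eta)}. \tag{15}$$

Suppose that $g$ is spread. A block meeting fewer than $\eta m$ paths has $p(S)\le1+\eta D$ and $T(S)\ge1$. Any other legal block has $p(S)\le1+(\delta+\eta)D$ and $T(S)\ge1+\delta D(1-\eta)$. In both cases,

$$p(S)/T(S)\le1+2\eta D. \tag{16}$$

As $\eta\to0$, the quotient of (15) and (16) tends to $(1+\delta D)/(1+\delta^2D)$. By (3) with $A=\delta D$, this equals $\alpha_D$ at $\delta=1/(2\alpha_D)$. A nearby rational $\delta$ and a small $\eta$ give a gap above $\alpha_D-\varepsilon$.

*Request.* Let $\Gamma$ be the complete $m$-ary tree with $N$ levels, for a constant $N$. The $i$-th child of every node has label $i$, and the root has an arbitrary label. The states are the prefixes. The chain moves to a uniformly random child and ends at a leaf.

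Each pool consists of a node and its children, so the instance is admissible for every $D\ge1$. Use the budget and cost above with $D=1$. Every pool above the leaves is then the depth-one instance of Cycle.

Each request commits exactly $N$ tokens. Every policy therefore satisfies $\mathbb E\sum_ip(S_i)=N$, where $p$ is taken relative to the root of the $i$-th block $S_i$.

If $g$ is spread, (16) shows that every policy takes expected time at least $N/(1+2\eta)$.

If $g$ is planted, verify the planted block at every root that is not a leaf. At most one cycle starts at a leaf, and it costs at most $2$. By (15), the expected time is at most

$$N\,\frac{1+\delta^2+3\eta}{1+\delta}+2 .$$

Choosing $\delta$ near $\sqrt2-1$, $\eta$ small and $N$ large gives a gap above $\alpha_1-\varepsilon$.

Both constructions have size polynomial in that of the label instance, and a query to $F$ needs only one query to $g$. Lemma 5 now gives part 1, and Lemma 6 gives part 2. ∎
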